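# Conformal Deformation of Normal Random Matrix Ensembles onto Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a normal matrix ensemble of Elbau–Felder type the eigenvalues fill, in the limit of large order, a domain of area $\pi t_0$ bounded by a polynomial curve of degree $n$. Suitable families of these domains flatten onto a segment at fixed degree. We let $n$ grow and flatten the domain onto a finite tree with a branch point. The critical order of $t_0$ turns out to be $n^{-(7-4\sqrt2)}$. Below this order no such tree is reached. At this order a positive fraction of the eigenvalues condenses at each branch point. Above it every probability measure on the tree is a limit law. A tree whose edges are smooth and straight near their ends, with no vertices of degree two, is reached at the critical order exactly when all its junctions are triple, with angles $(2-\sqrt2)\pi$, $\pi/\sqrt2$, $\pi/\sqrt2$. Under threefold symmetry the least area has the larger order $n^{-4/3}$.

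## 1. Introduction and Statement of Results

Ensembles that pass from a planar spectrum to a linear one have been studied since the work of Fyodorov, Khoruzhenko and Sommers [8]; see [2] for a recent account. For normal matrices this passage is a problem of conformal mapping. Consider $N\times N$ normal matrices with spectrum in a compact set $\Sigma$ and weight $\exp\{-N\operatorname{Tr}V(M)\}$, where

$$V(z)=\frac1{t_0}\big(|z|^2-2\operatorname{Re}p(z)\big),\qquad p(z)=t_1z+\dots+t_{n+1}z^{n+1}.\tag{1}$$

Wiegmann and Zabrodin [16] related this model to the Riemann map of the exterior of the spectrum. Elbau and Felder [7] proved, for $t_1=0$, $|t_2|<1/2$, a suitable $\Sigma$ and small $t_0$, that the limiting eigenvalue distribution is uniform on a domain bounded by a polynomial curve.

**Droplet.** A *droplet of degree at most $n$* is a compact set $D$ whose complement is the image of $|w|>1$ under a map

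$$h(w)=rw+a_0+a_1w^{-1}+\dots+a_nw^{-n},\qquad r>0,\tag{2}$$

that is injective, with $h'\ne0$, on $|w|\ge1$. We write $\gamma=\partial D$, $\pi t_0$ for the area of $D$, and $\mu=(\pi t_0)^{-1}\chi_D\,d^2z$. Every droplet arises from an ensemble (1), with $\mu$ as its limiting eigenvalue distribution (Proposition 1).

Veneziani, Pereira and Marchetti [15] let $t_0\to0$ with $r$ and $n$ fixed, so that $h$ tends to the Riemann map of a segment and $\mu$ tends to the semicircle law. In their last example they observe that the threefold symmetric droplet $h(w)=rw+a_2w^{-2}$ admits no such deformation: it develops cusps while its area is still of order $r^2$. We ask how far this obstruction can be overcome by raising the degree. *How thin can a branched droplet of degree $n$ be, and what does the thinnest junction look like?*

**Tree.** A *tree* $T\subset\mathbb C$ is a connected union, containing no closed curve, of finitely many smooth arcs (edges) that meet only at their ends (vertices). A vertex of degree at least three is a *branch point*. The tree is *regular* if it has no vertex of degree two and every edge is straight near its ends. We denote by $h_T(w)=rw+O(1)$, $r>0$, the Riemann map of $|w|>1$ onto $\mathbb C\setminus T$.

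**Conformal Deformation.** A *deformation onto $T$* is a sequence of droplets $D_n$ of degree at most $n$, defined for all large $n$, such that $h_n\to h_T$ uniformly on $|w|=1$. It has *limit law* $\nu$ if also $\mu_n\to\nu$ weakly. As in [15], the limit $N\to\infty$ is taken first.

Put

$$\alpha=2-\sqrt2,\qquad\beta=\frac1{\sqrt2},\qquad\kappa=\frac72-2\sqrt2 .$$

Thus $\alpha+2\beta=2$ and $2\kappa=7-4\sqrt2\approx1.3431$. A regular tree with a branch point is called *optimal* if at every branch point exactly three edges meet, at angles $\pi\alpha,\pi\beta,\pi\beta$. These are about $105.4^\circ$, $127.3^\circ$ and $127.3^\circ$.

**Theorem 1.** *Let $T$ be a tree with at least one branch point.*

1) *There is $c(T)>0$ such that every deformation onto $T$ satisfies $\liminf n^{2\kappa}t_0\ge c(T)$. If it has limit law $\nu$, then for each branch point $v$*
$$\liminf_{n\to\infty}n^{2\kappa}t_0\ \ge\ c(T)/\nu(\{v\}),$$
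*where the right side is $+\infty$ if $\nu(\{v\})=0$.*

2) *If $n^{2\kappa}\varepsilon_n\to+\infty$, then every probability measure on $T$ is the limit law of a deformation onto $T$ with $t_0\le\varepsilon_n$.*

3) *If $T$ is regular, a deformation onto $T$ with $t_0=O(n^{-2\kappa})$ exists if and only if $T$ is optimal.*

There is also a statement for a single droplet. Three points $e_1,e_2,e_3$ cut $\gamma$ into three closed arcs; let $\gamma_j$ be the one not containing $e_j$. The *branching length* $\ell(\gamma)$ is the supremum of $\min_j\operatorname{dist}(e_j,\gamma_j)$ over all such triples.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. Every droplet of degree at most $n$ contains a disc of radius $c\,\ell(\gamma)\,n^{-\kappa}$, so that $t_0\ge c^2\ell(\gamma)^2n^{-2\kappa}$. For every $n\ge1$ some droplet of degree at most $n$ has $t_0\le C\ell(\gamma)^2n^{-2\kappa}$.*

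**Remark 1.** The thinnest junctions are not symmetric. Threefold symmetric droplets satisfy $t_0\ge cr^2n^{-4/3}$, and this is sharp (Section 7.1). Since $2\kappa>4/3$, one gains a power of $n$ by breaking the symmetry, even when the target is the symmetric star with a symmetric law.

**Remark 2.** The exponent comes from a junction with two scales. In our construction it looks like a Y with the optimal angles down to distance $n^{-\alpha}$. There the narrowest sector opens into a half-plane and the junction becomes a T. The two right angles of the T are filled in at distance $n^{-\kappa}$.

**Remark 3.** The closest earlier work known to us is of two kinds.

The first is approximation by subordinate univalent polynomials [12]. By a theorem of Andrievskii (see [3]), for any univalent $f$ on the unit disc there is a univalent polynomial of degree at most $n$ whose image lies between $f(\{|w|<1-C/n\})$ and $f(\{|w|<1\})$. A layer of that conformal thickness around a tree has area of order at least $1/n$.

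The second is the study of extremal polynomial curves by Lee and Makarov [11] and by Lazebnik, Makarov and Mukherjee [10], who classify these curves by trees. Those results are combinatorial and do not address the area. They use the same basic constraint as we do, that $h'$ has only $n+1$ zeros, all in the closed unit disc.

Trees also occur in this model as conjectured or proved limit sets for the zeros of orthogonal polynomials [4, 6]. Here they carry the eigenvalues themselves.

Section 2 collects preliminaries. Section 3 proves the lower bound. Section 4 turns the Riemann map of a tree into a polynomial curve, and Section 5 builds the trees to which this is applied. The theorems are proved in Section 6. Examples and conclusions follow in Sections 7 and 8, and Lemma 4 is proved in Appendix A.

## 2. Basic Setting

### 2.1 Eigenvalue Distribution and Polynomial Curves

Let $U^\mu(z)=\int\log|z-\zeta|^{-1}d\mu(\zeta)$. As $N\to\infty$ the eigenvalues are distributed according to the equilibrium measure of $V$ on $\Sigma$ [7]. A probability measure $\mu$ of finite energy is the equilibrium measure if $V+2U^\mu$ is constant on its support and no smaller elsewhere in $\Sigma$ [14]. The next fact is standard, and we recall its proof.

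**Proposition 1.** *For every droplet $D$ of degree at most $n$ there are a potential (1) and a compact neighbourhood $\Sigma$ of $D$ whose equilibrium measure is $\mu$.*

*Proof.* The Schwarz function $S(z)=\bar h(1/h^{-1}(z))$ equals $\bar z$ on $\gamma$. It is holomorphic outside $D$, with a pole of order at most $n$ at infinity. Let $p'$ be its polynomial part.

By the Cauchy–Green formula, $t_0\,\partial_z(V+2U^\mu)$ equals $0$ in $D$ and $\bar z-S(z)$ outside. Thus $V+2U^\mu$ is constant on $D$, has zero gradient on $\gamma$, and has Laplacian $4/t_0$ outside. It therefore exceeds that constant in a thin outer collar. Take for $\Sigma$ the union of $D$ and this collar. $\square$

We do not impose the normalization $t_1=0$, $|t_2|<1/2$, which serves in [7] to produce a droplet for small $t_0$.

### 2.2 Riemann Maps of Droplets and Trees

Let $K$ be a droplet or a tree. We write its Riemann map as a $2\pi$-periodic function $f_K(\zeta)=h_K(e^{-i\zeta})$ of $\zeta=x+iy$ in the upper half-plane $\mathbb H$. For a droplet we write $H$ in place of $f_K$. The classical distortion theorems [5] give, for $0<y\le1$,

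$$\operatorname{diam}K\le4r,\qquad|f_K'(\zeta)|\ge2r\sinh y,\qquad\operatorname{dist}(f_K(\zeta),K)\ge\tfrac y4|f_K'(\zeta)|.\tag{3}$$

For a tree, $f_T$ is continuous up to $\mathbb R$. A vertex of degree $k$ has $k$ preimages modulo $2\pi$, one for each adjacent sector. They cut the circle into $k$ arcs, which are mapped onto the $k$ branches at that vertex [13, Ch. 2].

**Lemma 1.** *Let the trees $Y_k$ be the images of a fixed abstract tree under embeddings $\iota_k$. Suppose $\iota_k$ converges uniformly to a map $\iota$ onto a tree $T$, and that $\iota$ is injective except that it may collapse some edges to points. Then $f_{Y_k}\to f_T$ uniformly on $0\le y\le1$.*

*In particular, if $T$ has a branch point, then $f_T$ is a uniform limit on $0\le y\le1$ of Riemann maps of optimal trees.*

*Proof.* Carathéodory's kernel theorem gives locally uniform convergence. By [13, Cor. 2.4] it is uniform up to the boundary if the $Y_k$ are uniformly locally connected.

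Suppose $\iota_k(a_k)-\iota_k(b_k)\to0$, and pass to a subsequence with $a_k\to a$ and $b_k\to b$. Then $\iota(a)=\iota(b)$, so $\iota$ is constant on the path from $a$ to $b$. Hence the diameter of $\iota_k([a_k,b_k])$ tends to zero, as required.

For the last assertion, approximate $T$ by a polygonal tree. Split each vertex of degree greater than three into triple vertices joined by short edges. Bend the edges very near each branch point to obtain the optimal angles, and round off the other corners. $\square$

Below, $A\asymp B$ means that $A/B$ lies between two positive constants.

## 3. Riemann Map near a Junction

Put

$$(\kappa_1,\kappa_2,\kappa_3)=\tfrac12(\alpha^2,\beta^2,\beta^2)=\big(3-2\sqrt2,\ \tfrac14,\ \tfrac14\big),$$

so that $\sum\kappa_j=\kappa$ and $\sum\sqrt{\kappa_j}=\sqrt2$. All constants in this section are absolute.

**Proposition 2.** *Let $D$ be a droplet of degree at most $n$. Suppose that a disc $B(z_0,\delta)\subset D$ touches $\gamma$ at three distinct points $z_j=H(x_j)$. Suppose also that each of the three arcs into which they cut $\gamma$ contains a point at distance at least $R$ from $z_0$. For $\rho>\delta$ let $y_j(\rho)$ be the least $y>0$ with $|H(x_j+iy)-z_0|=\rho$.*

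*If $2\delta<\rho\le R/32$, then for a suitable numbering of the three points*

$$\delta\ge c\,\rho\prod_{j=1}^3\big(1+n\,y_j(\rho)\big)^{-\kappa_j}.\tag{4}$$

*In all cases $\delta\ge cRn^{-\kappa}$.*

*Proof.* By (3) we have $\rho\le r/8$ and $\operatorname{dist}(H(x+i/2),D)>r/8$. Hence $y_j(\rho)\le1/2$. The last assertion is trivial if $\delta\ge R/64$, and otherwise follows from (4) with $\rho=R/32$.

To prove (4), put $s_*=\log(\rho/2\delta)$. For $0\le s\le s_*$ put $\rho_s=\rho e^{-s}$ and $Y_j(s)=y_j(\rho_s)$, which is decreasing in $s$. Let $\sigma_j(s)$ be the component of $\{|z-z_0|=\rho_s\}\setminus D$ that contains $H(x_j+iY_j(s))$. It is an open arc with ends on $\gamma$. Denote its angular length by $\pi\theta_j(s)$.

*Step 1: the three arcs are distinct.* Suppose $\sigma_1(s)=\sigma_2(s)$. Go from $z_0$ to $z_1$ along a radius and follow the curve $H(x_1+iy)$ to $\sigma_1(s)$. Move along this arc, and return to $z_0$ in the same way through $z_2$.

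This is a Jordan curve in $\overline{B}(z_0,\rho_s)$ that meets $\gamma$ only at $z_1$ and $z_2$, where it crosses. So it encloses one of the two arcs of $\gamma\setminus\{z_1,z_2\}$. But both arcs reach distance $R$ from $z_0$, a contradiction. Therefore

$$\theta_1(s)+\theta_2(s)+\theta_3(s)\le2.\tag{5}$$

*Step 2: length and area.* We use Ahlfors' method [1] to show that for $s<s'$

$$\int_s^{s'}\frac{du}{\theta_j(u)}\le\log\frac{Y_j(s)}{Y_j(s')}+\pi.\tag{6}$$

Consider the half-annulus

$$A=\{\zeta\in\mathbb H:\ e^{-\pi/2}Y_j(s')<|\zeta-x_j|<e^{\pi/2}Y_j(s)\}.$$

Its outer radius is less than $\pi$, so $H$ is injective on it. Transport the metric $|d\zeta|/|\zeta-x_j|$ to $H(A)$ and extend it by zero. Its total area is $\pi$ times the right side of (6).

For $s\le u\le s'$, the point $H(x_j+iY_j(u))$ cuts $\sigma_j(u)$ into two parts. Each lifts to a path that starts at $x_j+iY_j(u)$ and tends to $\mathbb R$. Before this path leaves $A$, either $\log|\zeta-x_j|$ or $\arg(\zeta-x_j)$ changes by at least $\pi/2$. So $\sigma_j(u)$ has length at least $\pi$ in our metric. By the Cauchy–Schwarz inequality on each arc and integration in $u$, the total area is at least $\pi\int_s^{s'}du/\theta_j(u)$. This proves (6).

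*Step 3: the degree.* The function $w^{n+1}h'(w)$ is a polynomial of degree $n+1$ with zeros $c_k$ in the unit disc. With $w=e^{-i\zeta}$, it follows that

$$e^{ny}|H'(x+iy)|=r\prod_k|w-c_k|$$

is increasing in $y\ge0$. For $0<y'\le y\le1/n$, this and (3) give

$$|H(x+iy')-H(x)|\le e\,y'\,|H'(x+iy)|\le4e\,\frac{y'}{y}\operatorname{dist}(H(x+iy),D).$$

Take $x=x_j$, $y=Y_j(s)$ and $y'=Y_j(s')$. The left side is at least $\rho_{s'}-\delta\ge\rho_{s'}/2$, and the distance on the right is at most $\rho_s$. Hence

$$\log\frac{Y_j(s)}{Y_j(s')}\le s'-s+\log(8e)\qquad\text{if }Y_j(s)\le1/n,\ s<s'.\tag{7}$$

*Step 4: combination.* Let $s_j=\sup\{s\in[0,s_*]:Y_j(s)>1/n\}$, with $s_j=0$ if this set is empty. By (6) and (7),

$$\int_0^{s_j}\frac{ds}{\theta_j}\le\log\big(1+ny_j(\rho)\big)+\pi,\qquad\int_{s_j}^{s_*}\Big(\frac1{\theta_j}-1\Big)ds\le C.\tag{8}$$

Number the points so that $s_1$ is the smallest. We claim that, for $s\ne s_1,s_2,s_3$,

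$$\sum_{j:\,s<s_j}\frac{\kappa_j}{\theta_j(s)}+\sum_{j:\,s>s_j}\Big(\frac1{\theta_j(s)}-1\Big)\ge1.\tag{9}$$

If $s<s_1$, the left side is at least $(\sum\sqrt{\kappa_j})^2/\sum\theta_j\ge1$, by (5). If $s>s_1$, the term with index $j$ is either $1/(4\theta_j)$ or $1/\theta_j-1$. Both are at least $1-\theta_j$, so the left side is at least $3-\sum\theta_j\ge1$.

Integrating (9) over $[0,s_*]$ and using (8), we obtain $s_*\le\sum_j\kappa_j\log(1+ny_j(\rho))+C$. This is (4). $\square$

**Lemma 2.** *Let $D$ be a droplet of degree at most $n$, and let $e_j,\gamma_j$ be as in the definition of the branching length, with $\operatorname{dist}(e_j,\gamma_j)\ge\ell$ for $j=1,2,3$. Then some disc $B(z_0,\delta)\subset D$ touches all three arcs $\gamma_j$, and $\delta\ge c\,\ell\,n^{-\kappa}$. If $\delta<\ell/2$, this disc satisfies the hypotheses of Proposition 2 with $R=\ell/2$.*

*Proof.* The closed sets $\{z\in D:\operatorname{dist}(z,\gamma_j)=\operatorname{dist}(z,\gamma)\}$ cover the topological triangle $D$, and the $j$-th one contains the side $\gamma_j$. By Sperner's lemma they have a common point $z_0$. Its distance $\delta$ to $\gamma$ is positive, because the three sides have no common point. Choose $z_j\in\gamma_j$ with $|z_j-z_0|=\delta$.

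If $\delta\ge\ell/2$ we are done. Otherwise $|e_j-z_0|\ge\ell-\delta>\ell/2>\delta$. So the $z_j$ are interior points of the three sides, and each arc between them contains some $e_j$. Proposition 2 now applies. $\square$

## 4. Polynomial Curves of Near-to-Tree Domains

We begin with a criterion for a function of the form (2) to define a droplet.

**Lemma 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $f=f_T$ for a tree $T$. Let $\phi:\mathbb R\to\mathbb H$ be smooth, with $\phi(x)-x$ periodic and $|\phi'-1|\le1/4$, and let $0<q(x)\le\min(1,\operatorname{Im}\phi(x))$. Suppose that $H(x)=h(e^{-ix})$, with $h$ of the form (2), satisfies on $\mathbb R$*

$$|H-f\circ\phi|\le\epsilon_0\,q\,|f'\circ\phi|,\qquad|H'-(f\circ\phi)'|\le\epsilon_0|f'\circ\phi|.\tag{10}$$

*Then $H=f\circ\psi$ with $|\psi-\phi|\le q/2$. The curve $\psi(\mathbb R)$ is the graph of a positive periodic function $g$, and $h$ defines the droplet*

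$$D=T\cup f(\{x+iy:0<y\le g(x)\}).$$

*Proof.* The map $f$ is univalent in the disc $B(\phi(x),q(x))$. By Koebe's theorems, this disc contains a point $\psi(x)$ with $f(\psi(x))=H(x)$ and

$$|\psi-\phi|\le C\epsilon_0q,\qquad|f'(\psi)/f'(\phi)-1|\le C\epsilon_0 .$$

This point is the only preimage of $H(x)$ within distance $2$ of $\phi(x)$. So $\psi$ is smooth and $\psi(x)-x$ is periodic. From $\psi'=H'/f'(\psi)$ we get $|\psi'-1|\le1/2$ for small $\epsilon_0$. Thus $\psi(\mathbb R)$ is a graph.

It follows that $h$ maps the unit circle injectively, with nonzero derivative, onto a positively oriented Jordan curve around $T$. By the argument principle, $h$ maps $|w|>1$ bijectively onto the exterior of this curve. $\square$

Now let $f=f_m$ be the Riemann maps of a sequence of trees, converging uniformly on $0\le y\le1$ to the Riemann map $f_Y$ of a tree $Y$. Suppose we are given a fixed number of *marked points* $x_j\in\mathbb R/2\pi\mathbb Z$, which depend on $m$ and tend to distinct limits. Each is labelled a *corner* or a *rounded point*, and at least one is a corner.

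Let $\Psi=\Psi_m$ be positive functions on $(0,\infty)$ such that $\Psi(1)=1$, $\Psi(u)/u$ is nonincreasing, $\Psi(u)/\sqrt u$ is nondecreasing, and $m\Psi(1/m)^2\to0$. We assume the following for some $\varrho>0$, with constants independent of large $m$.

**(i)** If $x_j$ is a corner, $\zeta\in\overline{\mathbb H}$ and $0<u=|\zeta-x_j|<\varrho$, then
$$|f'(\zeta)|\asymp\Psi(u)/u,\qquad|f^{(k)}(\zeta)|\le C_k\Psi(u)u^{-k}\quad(k\ge1).$$

**(ii)** If $x_j$ is a rounded point, then $f$ extends holomorphically to $|\zeta-x_j|<\varrho$, and there $|f'(\zeta)|\le C\sqrt m\,e^{Cm|y|}$.

**(iii)** Outside any fixed neighbourhood of the limits of the $x_j$, each derivative of $f$ is bounded on $0\le y\le1$.

Let $b\ge0$ be a smooth periodic function that vanishes near the limits of the $x_j$. We write $\nu_b$ for the image under $f_Y$ of the measure $b\,|f_Y'|^2dx$ on $\mathbb R/2\pi\mathbb Z$.

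**Proposition 3.** *Assume (i)–(iii). There is an integer $L$, which may depend on $b$, such that for all large $m$ there is a droplet $D$ of degree at most $Lm$ with the following properties. Its map $H$ tends to $f_Y$ uniformly on $\mathbb R$, and*

$$\chi_D\,d^2z=\Psi(1/m)^2\,(\nu'_m+\nu''_m).$$

*Here $\nu_m'$ and $\nu_m''$ are nonnegative measures, $\nu_m'\to\nu_b$ weakly, and $\nu''_m(\mathbb C)\le C$ with $C$ independent of $b$.*

*Proof.* Put $\lambda=1/m$ and $\eta=\Psi(\lambda)^2$, so that $\lambda^2\le\eta=o(\lambda)$. Let $d=d(x)$ be $\lambda$ plus the distance from $x$ to the set of corners. In Steps 1–3 constants may depend on $b$, but not on $m$ or $L$.

*Step 1: moving away from the corners.* Let $\mathcal B$ be the bounded periodic holomorphic function on $\mathbb H$ with $\operatorname{Im}\mathcal B=b$ on $\mathbb R$ and $\operatorname{Re}\mathcal B(i\infty)=0$. It is smooth up to $\mathbb R$ and extends holomorphically across any open interval on which $b=0$. Define

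$$\phi(\zeta)=\zeta-c_0\lambda^2\sum_{\text{corners}}\cot\frac{\zeta-x_j+i\lambda}2+\eta\,\mathcal B(\zeta),\qquad G=f\circ\phi .$$

The function $\phi$ maps $\overline{\mathbb H}$ into $\mathbb H$. On $\mathbb R$ we have $\operatorname{Im}\phi=q+\eta b$, where

$$q(x)=c_0\lambda^2\sum_{\text{corners}}\frac{\sinh\lambda}{\cosh\lambda-\cos(x-x_j)}\asymp\frac{\lambda^3}{d^2}.$$

Fix $c_0>0$ small, depending only on the number of corners. For large $m$ we then have on $\mathbb R$

$$|\phi-x|\le\lambda/4,\qquad|\phi'-1|\le1/4,\qquad|\phi^{(k)}|\le C_kd^{1-k}\quad(k\ge1).$$

As $\zeta\to i\infty$, the difference $\phi(\zeta)-\zeta$ tends to an imaginary constant. So the Fourier series of $G$ has no frequencies below $-1$, and the coefficient of $e^{-ix}$ is positive.

Near a corner, $|\phi(x)-x_j|\asymp d$. There (i) and the chain rule give

$$|f'\circ\phi|\asymp\Psi(d)/d,\qquad|G^{(k)}|\le C_k\Psi(d)\,d^{-k}\quad(k\ge1).\tag{11}$$

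Away from the corners we have $d\asymp\Psi(d)\asymp1$, and $|f'\circ\phi|\ge c\lambda^3$ by (3). Hence on all of $\mathbb R$

$$|f'\circ\phi|\ge c\,(\lambda/d)^3\,\Psi(d)/d.\tag{12}$$

*Step 2: truncation.* Let $K$ be a Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $n=Lm$, $K_n(u)=nK(nu)$ and $H=G*K_n$. Then $H(x)=h(e^{-ix})$ with $h$ of the form (2). We claim that, for large $L$,

$$|H-G|+d\,|H'-G'|\le C(nd)^{-7}\Psi(d).\tag{13}$$

Let $\chi$ be a fixed smooth periodic function that equals $1$ near the limits of the rounded points and is supported very close to them. Write $G=G_1+G_2$ with $G_2=\chi G$.

By (11) and (iii), $|G_1^{(k)}|\le C_k\Psi(d)d^{-k}$ on $\mathbb R$ for $k\ge1$. Since $d\ge1/n$, we have $d(x+u)\ge d(x)/(1+n|u|)$. For $k\ge1$ and $|u'|\le|u|$ it follows that

$$|G_1^{(k)}(x+u')|\le C_k\Psi(d(x))\,d(x)^{-k}(1+n|u|)^k.$$

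The kernel $K$ has integral one, and all its moments of positive order vanish. Taylor's formula with remainder of order seven therefore gives, for $l=0,1$,

$$|(G_1*K_n-G_1)^{(l)}|\le C\Psi(d)d^{-7-l}\int|K_n(u)|\,|u|^7(1+n|u|)^8du\le Cn^{-7}\Psi(d)d^{-7-l}.$$

Next, in a fixed complex neighbourhood of the support of $\chi$, the function $\phi$ is holomorphic and $|\phi(\zeta)-\zeta|\le\lambda$. Integrating (ii) along vertical segments, we find that $G$ is holomorphic there with $|G|\le Ce^{C_1m|y|}$.

Extend $\chi$ to a smooth function $\tilde\chi$ supported in this neighbourhood, with $|\bar\partial\tilde\chi|\le C|y|^8$. Apply Stokes' theorem to $\tilde\chi\,G\,e^{-ik\zeta}$ in the half-plane where $e^{-ik\zeta}$ decays. For $|k|\ge2C_1m$ this bounds the $k$-th Fourier coefficient of $G_2$ by

$$C\int_0^\infty y^8e^{-|k|y/2}dy=O(|k|^{-9}).$$

If $L\ge4C_1$, then $G_2*K_n-G_2$ involves only such frequencies, all with $|k|\ge n/2$. So this function and its derivative are $O(n^{-7})$. Since $\Psi(d)d^{-7}\ge c$, we obtain (13).

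*Step 3: univalence.* We have $(nd)^{-7}=L^{-7}(\lambda/d)^7$ and $q\asymp d\,(\lambda/d)^3$. So (12) and (13) give

$$|H-G|\le CL^{-7}q\,|f'\circ\phi|,\qquad|H'-G'|\le CL^{-7}|f'\circ\phi|.$$

Fix $L$ so large that (10) holds. Lemma 3 provides the droplet, together with $\psi$ and $g$. Since $|\psi(x)-x|\le\lambda$, we have $H=f_m\circ\psi\to f_Y$ uniformly.

*Step 4: area.* Let $W$ be a small fixed neighbourhood of the limits of the marked points, with $b=0$ near $\overline W$. The measure $\chi_Dd^2z$ is the image under $f$ of $|f'|^2dx\,dy$ on $\{0<y\le g(x)\}$. Let $\eta\nu_m''$ be the part with $x\in W$, and $\eta\nu_m'$ the rest.

Outside $W$ we have $q=O(\lambda^3)=o(\eta)$, so $g/\eta\to b$ uniformly. By (iii), $f_m'\to f_Y'$ uniformly there. Hence $\nu_m'\to\nu_b$.

In $W$ we have $g\le C\lambda^3/d^2$, with $C$ independent of $b$. By (ii), a rounded point contributes area at most $Cm\lambda^3\le C\eta$. Near a corner, (i) and the monotonicity properties of $\Psi$ give

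$$|f'(\zeta)|^2\le C\eta\lambda^{-2}\Big(1+\frac{\lambda}{|\zeta-x_j|}\Big).$$

The last factor has integral $O(\lambda^2)$ over $\{0<y\le C\lambda^3/d^2\}$. So a corner also contributes at most $C\eta$. $\square$

## 5. Explicit Junctions

We round the narrow sector of an optimal junction by means of an entire function of exponential type. This choice is what makes (ii) hold, and it keeps logarithmic factors out of the final bound.

**Lemma 4.** *There is an entire function $E$, real on $\mathbb R$, with the following properties.*

a) *$|E'(u)|\le Ce^{C\max(0,-\operatorname{Re}u)}$ on $\mathbb C$. As $u\to\infty$ in $\operatorname{Re}u\ge0$, the difference $E(u)-u^\alpha$ and all its derivatives decay faster than any power.*

b) *The curve $\Gamma=E(i\mathbb R)$ is an analytic graph over the imaginary axis, and $E$ maps $\operatorname{Re}u>0$ conformally onto the domain to its right.*

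c) *The ray $(-\infty,E(0)]$ divides the domain to the left of $\Gamma$ into two parts. Each is the image of $\mathbb H$ under a conformal map $F$ with $F(0)=E(0)$ and $F(u)\sim c_Fu^\beta$ at infinity, $c_F\neq0$. With $\Phi(s)=\max(s^{1/2},s^\beta)$, this map satisfies*
$$|F'(u)|\asymp\Phi(|u|)/|u|,\qquad|F^{(k)}(u)|\le C_k\Phi(|u|)|u|^{-k}\quad(k\ge1).$$

**Proposition 4.** *For every optimal tree $Y$ there are trees $T_m$ whose Riemann maps tend uniformly to $f_Y$ and satisfy (i)–(iii) with*

$$\Psi(u)=\max\big(m^{1/2-\kappa}u^{1/2},\ u^\beta\big).$$

*The marked points tend to the preimages of the branch points of $Y$, and $\Psi(1/m)=m^{-\kappa}$.*

*Proof.* Since $1/2<\kappa<\beta<1$, the function $\Psi$ has the properties required in Section 4, and $\Psi(1/m)=m^{-\kappa}$.

At a branch point choose rigid coordinates in which $Y\cap\{|z|\le3a\}$ consists of the radii $\arg z=\pm\pi\alpha/2$ and $\arg z=\pi$. In $|z|\le a$ replace $Y$ by

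$$m^{-\alpha}\big(\Gamma\cup(-\infty,E(0)]\big).\tag{14}$$

By Lemma 4a, in the annulus $a\le|z|\le2a$ the set (14) tends to $Y$ in every $C^k$ norm. There we interpolate between the two with a fixed cutoff. Doing this at every branch point defines $T_m$, and Lemma 1 gives $f_m\to f_Y$.

The marked points are the preimages of the branch points of $T_m$. By uniform convergence they tend to the corresponding preimages for $Y$. At each junction, the marked point belonging to the domain to the right of $m^{-\alpha}\Gamma$ is labelled rounded. The other two are corners.

The three components of the complement of (14) are the images of $\mathbb H$ under

$$P_m(u)=m^{-\alpha}E(-imu),\qquad Q_m(u)=m^{-\alpha}F(m^{\alpha/\beta}u),$$

with the two choices of $F$. Locally uniformly, these maps tend to $(-iu)^\alpha$ and $c_Fu^\beta$. We have $-\alpha+\alpha/(2\beta)=1/2-\kappa$, and hence $m^{-\alpha}\Phi(m^{\alpha/\beta}s)=\Psi(s)$. Also $1-\alpha<1/2$. Lemma 4 therefore gives

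$$|Q_m'(u)|\asymp\frac{\Psi(|u|)}{|u|},\qquad|Q_m^{(k)}(u)|\le C_k\frac{\Psi(|u|)}{|u|^k},\qquad|P_m'(u)|\le C\sqrt m\,e^{Cm|\operatorname{Im}u|}.\tag{15}$$

For small fixed $\varrho$ and large $m$, the map $f_m$ sends the half-disc $\{\zeta\in\mathbb H:|\zeta-x_j|<2\varrho\}$ into $|z|<a$, and hence into one of the three components. So there $f_m=P_m\circ u_m$ or $f_m=Q_m\circ u_m$. The function $u_m$ is univalent, takes values in $\mathbb H$, is real on the diameter, and vanishes at $x_j$. By reflection it is univalent in the full disc.

The values $u_m(x_j+i\varrho)$ converge to a point of $\mathbb H$. By Koebe's theorems, in $|\zeta-x_j|\le\varrho$ we have, uniformly in $m$,

$$|u_m'|\asymp1,\qquad|u_m(\zeta)|\asymp|\zeta-x_j|,\qquad|u_m^{(k)}|\le C_k,\qquad|\operatorname{Im}u_m|\le C|y|.$$

With (15) and the chain rule, this proves (i) and (ii).

It remains to prove (iii), for which it suffices to work near each real point that is not a preimage of a branch point of $Y$. Near a preimage of a free end, $f_m$ maps a fixed interval into a fixed straight line. It extends by reflection, and Cauchy's estimates apply.

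Near an interior point of an edge, the edges of $T_m$ converge in $C^\infty$. The Green functions $\operatorname{Im}f_m^{-1}$ are locally bounded, uniformly in $m$, and converge off $Y$. By the boundary Schauder estimates [9, Ch. 6] they converge in $C^\infty$ up to the edge, from each side. The gradient of the limit does not vanish on the edge, by Hopf's lemma. Since $|(f_m^{-1})'|=|\nabla\operatorname{Im}f_m^{-1}|$, the inverse function theorem gives (iii). $\square$

## 6. Conformal Deformation

### 6.1 Proof of Theorem 1

*Item 1.* Let $v$ be a branch point. Choose points $\xi_1,\xi_2,\xi_3$ inside three different arcs of $(\mathbb R/2\pi\mathbb Z)\setminus f_T^{-1}(v)$. They cut the circle into three closed arcs $I_j$, with $\xi_j\notin I_j$.

The set $f_T(I_j)$ meets the branch containing $f_T(\xi_j)$ only at $v$. Any further branch, apart from $v$ itself, has all its preimages in a single $I_j$. Hence

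$$\ell_0:=\min_j\operatorname{dist}\big(f_T(\xi_j),f_T(I_j)\big)>0,\qquad\bigcap_jf_T(I_j)=\{v\}.$$

Let $D_n$ be a deformation onto $T$, with maps $H_n$. For large $n$, Lemma 2 applies with $e_j=H_n(\xi_j)$ and $\ell=\ell_0/2$. It gives a disc $B(z^{(n)},\delta_n)\subset D_n$ touching the three arcs $H_n(I_j)$, and

$$t_0\ge\delta_n^2\ge c\,\ell_0^2\,n^{-2\kappa}.$$

A point at a fixed positive distance from $T$ has winding number zero with respect to $\partial D_n$ for large $n$. So $D_n$ eventually lies in any given neighbourhood of $T$, and $\delta_n\to0$. Every limit point of $z^{(n)}$ then lies in all three sets $f_T(I_j)$, so $z^{(n)}\to v$.

The disc has $\mu_n$-measure $\delta_n^2/t_0$. If $\mu_n\to\nu$, it follows that

$$\nu(\{v\})\ge\limsup\frac{\delta_n^2}{t_0}\ge\frac{c\,\ell_0^2}{\liminf n^{2\kappa}t_0}.$$

Taking the least constant over the finitely many branch points proves item 1.

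*Item 3.* If $T$ is optimal, apply Propositions 4 and 3 with $b=0$ and $m=\lfloor n/L\rfloor$. This gives a deformation with $t_0=O(n^{-2\kappa})$.

Conversely, let $T$ be regular and suppose $t_0=O(n^{-2\kappa})$. In the notation above, $n^\kappa\delta_n$ is bounded. The disc touches $\partial D_n$ at points $H_n(x_j^{(n)})$ with $x_j^{(n)}\in I_j$. Along a subsequence $x_j^{(n)}\to x_j^*$, where $x_j^*\in I_j$ is a preimage of $v$. The ends of $I_j$ are not preimages of $v$, so the three $x_j^*$ are distinct. Let $\pi\vartheta_j$ be the angles of the corresponding sectors of $T$. Then $\sum\vartheta_j\le2$, with equality only if $v$ has degree three.

The edges are straight near $v$, so reflection gives $|f_T(x_j^*+iy)-v|\asymp y^{\vartheta_j}$ for small $y$. Fix a small $\rho$. By uniform convergence, $y_j(\rho)\le C\rho^{1/\vartheta_j}$ for large $n$ in the subsequence, with $C$ independent of $\rho$. Along this subsequence, (4) gives

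$$\liminf n^\kappa\delta_n\ge c\,\rho^{1-A},\qquad A=\min_\sigma\sum_j\frac{\kappa_j}{\vartheta_{\sigma(j)}},$$

where $\sigma$ runs over the permutations of $\{1,2,3\}$. Letting $\rho\to0$, we conclude that $A\le1$.

On the other hand, the Cauchy–Schwarz inequality gives $A\ge2/\sum\vartheta_j\ge1$. Equality forces $\sum\vartheta_j=2$ and $\vartheta_{\sigma(j)}=\sqrt{2\kappa_j}$ for some $\sigma$. So $v$ is a triple point with angles $\pi\alpha,\pi\beta,\pi\beta$. Since $v$ was arbitrary, $T$ is optimal.

*Item 2.* We measure the distance between probability measures in the bounded Lipschitz metric. Let $\nu$ be a probability measure on $T$, and fix an integer $k\ge1$.

By Lemma 1 there is an optimal tree $Y$ with $|f_Y-f_T|<1/k$ on $\mathbb R$. Lift $\nu$ by $f_T$ to a probability measure on the circle. Approximate the lift weakly by a smooth probability density that vanishes near the preimages of the vertices of $Y$. Away from these points $f_Y'$ is smooth and nonzero, so this density can be written $b_0|f_Y'|^2$ with $b_0$ smooth. We may thus arrange that $\nu_{b_0}$ is a probability measure within $2/k$ of $\nu$.

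Apply Propositions 4 and 3 with $b=\Lambda b_0$ and $m=\lfloor n/L\rfloor$. The mass of $\nu_m'$ tends to $\Lambda$, while that of $\nu_m''$ is bounded independently of $\Lambda$. So for a large fixed $\Lambda$, the measure $\mu_n$ is eventually within $3/k$ of $\nu$. Moreover $|H_n-f_T|<2/k$ and $t_0\le C_kn^{-2\kappa}$ for large $n$.

Since $n^{2\kappa}\varepsilon_n\to\infty$, there is $n_k$ such that these bounds, and also $t_0\le\varepsilon_n$, hold for $n\ge n_k$. Take the $n_k$ increasing, and use the $k$-th family of droplets for $n_k\le n<n_{k+1}$. This is the required deformation. $\square$

### 6.2 Proof of Theorem 2

The first assertion follows from Lemma 2. For the second, take the deformation of item 3 onto a fixed optimal tree. The proof of item 1 shows that $\ell(\partial D_n)\ge\ell_0/2$ for large $n$. For the finitely many remaining $n$, take a disc and enlarge $C$. $\square$

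## 7. Examples

### 7.1 Threefold Symmetry

Suppose $h(\omega w)=\omega h(w)$ with $\omega=e^{2\pi i/3}$, as in the cubic example of [15].

**Proposition 5.** *Every threefold symmetric droplet of degree at most $n$ satisfies $t_0\ge cr^2n^{-4/3}$, with $c$ absolute. There is a deformation onto the star $T=\{z:z^3\in[0,4]\}$ by threefold symmetric droplets with $t_0=O(n^{-4/3})$.*

*Proof.* Since $h$ is injective and symmetric, it has no zero in $|w|\ge1$. So $0$ is interior to $D$. The largest disc about $0$ contained in $D$ touches $\gamma$ at three points related by rotation. Each arc between them contains a point of maximal modulus, and this modulus is at least $r$. So Proposition 2 applies with $R=r$.

In its proof we now have $s_1=s_2=s_3$. Therefore (9) also holds with every $\kappa_j$ replaced by $2/9$, and we obtain $\delta\ge crn^{-2/3}$.

The star has $h_T(w)=w(1+w^{-3})^{2/3}$. The constant sequence $f_m=f_T$ satisfies (i)–(iii) with three corners, no rounded points, and $\Psi(u)=u^{2/3}$. Apply Proposition 3 with $b=0$. Both the composition with $\phi$ and the convolution with $K_n$ preserve the symmetry. $\square$

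### 7.2 Analytic Arcs: Removing the Branch Point

Let $T$ be an arc that is real-analytic up to and including its ends. By reflection, $f_T$ is holomorphic in a neighbourhood of $y\ge-2a$ for some $a>0$.

Take $q=e^{-an/2}$ and $\phi(x)=x+iq$, and let $H$ be the Fourier series of $f_T\circ\phi$ truncated at frequency $n$. The left sides of (10) are $O(ne^{-2an})$. By (3), the right sides are at least $ce^{-an}$. Lemma 3 therefore gives a deformation onto $T$ with $t_0=O(e^{-an/2})$.

So the spectrum can be bent along an analytic arc with exponentially small area. The power law in Theorem 1 is due to the branch point.

## 8. Conclusion

Polynomial normal matrix ensembles of growing degree can be flattened onto any finite tree. When the tree has a branch point, the least possible area is governed by the exponent $7-4\sqrt2$, and for regular trees this rate selects the angles at every junction. The lower bound combines a length–area estimate in three sectors with a monotonicity property of $|h'|$. The upper bound comes from a junction that changes from a Y to a T at an intermediate scale.

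We have not determined the best constants in Theorem 2. We have also not treated droplets with several components, or limits in which the degree grows with the order $N$ of the matrices.

## Appendix A. Proof of Lemma 4

Choose a smooth convex function $\varphi\ge0$ on $(0,\infty)$ that equals $\xi^{-\alpha}$ near $0$ and vanishes for large $\xi$. Define

$$E'(u)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty e^{-u\xi}\varphi(\xi)\,d\xi,$$

where $\Gamma(1-\alpha)$ is Euler's function. The exponential bound in (a) is clear.

For $\operatorname{Re}u>0$, the difference $\alpha u^{\alpha-1}-E'(u)$ is a multiple of the Laplace transform of $\xi^{-\alpha}-\varphi$. This function is smooth and vanishes near $0$, and its $k$-th derivative is $O(\xi^{-\alpha-k})$. Repeated integration by parts shows that the difference and all its derivatives decay faster than any power, uniformly up to $\operatorname{Re}u=0$. Choose the constant of integration so that $E(u)-u^\alpha\to0$ as $u\to+\infty$. This proves (a).

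For real $v\ne0$, two integrations by parts give Pólya's positivity formula

$$\int_0^\infty\varphi(\xi)\cos(v\xi)\,d\xi=v^{-2}\int_0^\infty\varphi''(\xi)(1-\cos v\xi)\,d\xi>0 .$$

The left side is also positive at $v=0$. Since $E'$ is bounded in $\operatorname{Re}u\ge0$, we get $\operatorname{Re}E'>0$ there. Hence $E$ is injective on this closed half-plane, and $\operatorname{Im}E(iv)$ is strictly increasing with nonzero derivative. Together with $E(u)\sim u^\alpha$, this proves (b).

The domain to the left of the curve $\Gamma$ is symmetric about $\mathbb R$. Let $E_*$ map $\operatorname{Re}u>0$ conformally onto it, sending $(0,\infty)$ to the ray $(-\infty,E(0))$, with $E_*(0)=E(0)$ and $E_*(\infty)=\infty$. By reflection, $E_*$ is holomorphic with nonzero derivative at every point of $i\mathbb R$.

Near infinity apply the map $z\mapsto(-z)^{-1/(2\beta)}$. It sends $E(iv)$ to $i\tau$, where $\tau=\operatorname{sgn}(v)|v|^{-\alpha/(2\beta)}$. By (a), the error vanishes to infinite order at $\tau=0$, together with all its derivatives. So the image of the curve is $C^\infty$ and regular at $0$.

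By the Kellogg–Warschawski theorem [13, Ch. 3], a conformal map onto a domain bounded locally by such a curve is $C^\infty$ up to the boundary, with nonzero derivative. Applied to $(-E_*(1/u))^{-1/(2\beta)}$ at $u=0$, this gives

$$E_*(u)=-u^{2\beta}\,W(1/u)$$

for large $u$, where $W$ is smooth up to the boundary near $0$ and $W(0)\ne0$. Consequently, on $\operatorname{Re}u\ge0$,

$$|E_*'(u)|\asymp(1+|u|)^{2\beta-1},\qquad|E_*^{(k)}(u)|\le C_k(1+|u|)^{2\beta-k}.$$

The maps $F(u)=E_*(\sqrt u)$ and $\overline{F(-\bar u)}$ send $\mathbb H$ onto the two parts of the domain. The estimates in (c) follow from the chain rule. $\square$
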